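\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{Two nearly tight memory-redundancy trade-offs for models of unknown structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

Anyone who has run a good statistical compressor on a large file has watched it fill the machine's memory. Little of that memory holds the model that ends up doing the compressing; the rest holds statistics about contexts that might turn out to matter, and mostly do not. Context-tree weighting~\cite{WST95}, for example, encodes a string of length $n$ within $O(S\log n)$ bits of the best context tree with $S$ leaves, but it keeps counts for every context it meets, however small $S$ is. Practical compressors cap their memory and discard statistics (see, e.g.,~\cite{BW11,Bel15}), so it is natural to ask how much compression must be lost. We answer this up to polylogarithmic factors, for binary strings, when the model has at least polylogarithmic size and the memory is larger than the model by a polylogarithmic factor. With one pass and $m\le n$ bits of memory, the best redundancy a randomized encoder can guarantee is about $S\sqrt{n/m}$ for context trees with $S$ leaves and depth at most $\log n$, and about $Sn/m$ for models with $S$ states.

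Gagie~\cite{Gag07} studied this question for the $k$th-order empirical entropy $H_k$. For binary strings and deterministic encoders, his result reads as follows:
\begin{theorem}[Gagie]\label{thm:gagie}
Fix $0\le c\le 1$ and $\epsilon>0$. One pass and $O(n^c)$ bits of memory suffice to encode every string $s$ of length $n$ in $nH_k(s)+O(2^kn^{1-c+\epsilon})$ bits, for all $k$ at once. They do not suffice to guarantee $O(nH_k(s)+2^kn^{1-c-\epsilon})$ bits when $k=\lceil(c+\epsilon/2)\log n\rceil$.
\end{theorem}
The upper bound comes from compressing memory-sized blocks separately, and so paying for the model once per block. The lower bound concerns a model too large for the memory. Once $O(2^k\log n)$ bits are available, adaptive arithmetic coding~\cite{KT81} has redundancy only $O(2^k\log n)$, so for Markov models of a given order there is a threshold rather than a gradual trade-off. Such models have nothing to discover except their probabilities. We will see that when the structure must be discovered too, memory keeps paying until it is nearly as large as the input.

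Throughout, $s=s_1\cdots s_n$ is a binary string, $n$ is sufficiently large and known in advance, and logarithms are to base 2. A \emph{predictor} $q$ computes from $s_1\cdots s_{t-1}$ a distribution $q_t$ on $\{0,1\}$, and its cost is $\cost_q(s)=\sum_t\log(1/q_t(s_t))$. It is also a source, emitting $s$ with probability $2^{-\cost_q(s)}$. A \emph{context tree} is a full binary tree of strings, in which the root is the empty string, the children of $w$ are $0w$ and $1w$, and each leaf carries a distribution. It predicts with the leaf that is a suffix of $\cdots000s_1\cdots s_{t-1}$. A \emph{finite-state model} is a deterministic automaton in which each state carries a distribution. It predicts with the state reached on $s_1\cdots s_{t-1}$. The \emph{redundancy} of an encoding of $s$ with respect to a model $P$ is its length minus $\cost_P(s)$.

Our encoders read $s$ once and cannot read their output. They may toss coins but they never err: for each outcome of the coins, the encodings of the $2^n$ strings form a prefix code. In the upper bounds we count all working memory and write the coins to the output. In the lower bounds we require only that the encoder have at most $2^m$ configurations between consecutive input bits; time, a clock, coins shared with the decoder, and the decoder's memory are all free.

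\begin{theorem}\label{thm:tree}
There is a constant $C$ for which the following statements hold for context trees with at most $S$ leaves and depth at most $\log n$.

If $CS\log^9n\le m\le n$, then a randomized encoder that depends only on $n$ and $m$, and uses one pass, $m$ bits of memory and $n\log^{O(1)}n$ time, has expected redundancy
\[O\bigl(S\sqrt{n/m}\,\log^8n\bigr)\]
on every string with respect to every such tree. Decoding takes the same resources.

Conversely, if $2\log n\le S\le m\le n/C$, then for every randomized one-pass encoder with $m$ bits of memory there is such a tree $P$ for which the expected redundancy with respect to $P$, on a string drawn from $P$, is
\[\Omega\bigl(S\sqrt{n/m}\,/\log^3n\bigr).\]
\end{theorem}

\begin{theorem}\label{thm:fs}
There is a constant $C$ for which the following statements hold for finite-state models with at most $S$ states.

If $C\log n\le m\le n$, then a deterministic encoder that depends only on $n$ and $m$, and uses one pass, $m$ bits of memory and unrestricted time, has redundancy $O(S(n/m)\log m)$ on every string with respect to every such model.

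Conversely, if $S\ge C\log^2n$ and $S\log n\le m\le n$, then for every randomized one-pass encoder with $m$ bits of memory there is such a model $P$ for which the expected redundancy with respect to $P$, on a string drawn from $P$, is $\Omega(S(n/m)/\log m)$.
\end{theorem}

In these ranges, with $n^c$ bits of memory and ignoring logarithms, each parameter costs one bit in a Markov model, $n^{(1-c)/2}$ bits in a context tree and $n^{1-c}$ bits in a finite-state model. The upper bounds hold for individual strings and the lower bounds hold on average for sources, so the exponents are the same in both settings. Compressing block by block is thus nearly optimal for finite-state models, but can be beaten quadratically for context trees. Also, no one-pass encoder can match the redundancy of context-tree weighting at depth $\log n$ without $n/\log^{O(1)}n$ bits of memory, even when $S=\lceil2\log n\rceil$. We have not optimized the powers of $\log n$, and our upper bound does not cover deeper trees.

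The closest earlier bounds we know of are those collected in Gagie's thesis~\cite{Gag09}, for empirical entropy, and Meron and Feder's~\cite{MF04}, for machines competing with constant predictors. Finite-state benchmarks go back to Ziv and Lempel~\cite{ZL78}, and Weinberger, Merhav and Feder~\cite{WMF94} determined their redundancy when memory is unlimited. For prediction with $E$ arbitrary experts and bounded losses, Peng and Rubinstein~\cite{PR23}, following Peng and Zhang~\cite{PZ23}, achieve regret about $\sqrt{En/m}$; but the number of context trees is exponential in $S$. The quantity $\sqrt{n/m}$ is familiar from finding one repeated item in an otherwise unrepetitive stream~\cite{CCF02,LZ23}. Finally, noisy parities are finite-state sources, and the memory needed to learn them was bounded by Garg, Kothari, Liu and Raz~\cite{GKLR21} and has very recently been determined~\cite{LPN}. That result suggests another route to the lower bound in Theorem~\ref{thm:fs} when $m\ge S^2$, which might save its logarithm. We do not use it.

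Our encoder for context trees is built from a weak predictor that collects a polylogarithmic fraction of whatever can be gained from a few unknown contexts. Sampling candidates and holding on to the successful ones is an established idea~\cite{EV02,PZ23}. We arrange the candidates in a knockout tournament, and base the analysis on the fact that a tournament has only one winner.

\begin{lemma}\label{lem:weak}
Suppose that before each bit $s_t$ we are shown a distribution $q_t$, a \emph{key} of $O(\log n)$ bits, and a second distribution $b_t$, called a \emph{bet}. Suppose the probabilities are ratios of positive $O(\log n)$-bit integers, and that none of these data depend on our coins. Call $\log(b_t(s_t)/q_t(s_t))$ the \emph{gain} at $t$, and let $G_w$ be the total gain at the positions with key $w$.

For any power of two $M\le n$, there is a predictor $q'$ using $O(M\log^2n)$ bits of memory, $O(\log^2n)$ random bits and $n\log^{O(1)}n$ time such that, for every set $W$ of at most $M/4$ keys,
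\[\E\bigl[\cost_q(s)-\cost_{q'}(s)\bigr]\ \ge\ \frac{\sum_{w\in W}G_w}{2\log^2n}-O\left(\frac{|W|\sqrt{n/M}}{\log n}+1\right).\]
\end{lemma}

\begin{proof}
We lower each gain by at most $2/n$ to a multiple of $1/n$, which changes $\sum_{w\in W}G_w$ by at most 2. We may then assume $G_w>0$ for all $w\in W$. A pairwise independent hash function assigns each key, and so each position, to one of $M$ \emph{lanes}. Each lane makes the predictions for its own positions. A \emph{run} is a maximal sequence of consecutive positions of a lane that have the same key.

\emph{The tournament.} Let $B=2^d$ be the least power of two with $B^2\ge9n/M$. We divide a lane's first $B^2$ runs into $B$ groups of $B$ consecutive runs, which form the leaves of a complete binary tree. If there are too few runs, we imagine empty ones, with an unused key, after the end of the input. Each leaf picks one of its runs. The leaf numbered $a_1\cdots a_d$ in binary picks run number $\rho_0\oplus a_1\rho_1\oplus\cdots\oplus a_d\rho_d$, where $\rho_0,\ldots,\rho_d$ are independent uniform $d$-bit strings. The pick of any leaf below one child of a node is uniform and independent of the whole collection of picks below the other child. Indeed, if the children differ in bit $i$, then their two values of $\rho_0\oplus a_1\rho_1\oplus\cdots\oplus a_i\rho_i$ are uniform, and independent of each other and of $\rho_{i+1},\ldots,\rho_d$.

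When a picked run begins, it becomes a \emph{candidate} and the winner of its leaf. We store its key and a counter, which holds that key's total gain from the beginning of the run onward. When the runs below an internal node $J$ are over, we compare the current counters of its children's winners. The larger one wins at $J$, with ties going to the left, and the other is discarded. Let $X_J$ be the winner's counter at that moment. At most $d+1$ candidates exist at once, and each stays in one of $d+1$ slots until it is discarded.

\emph{The predictions.} A lane has $d+3$ experts. The \emph{idle} expert always predicts $q_t$ and the \emph{eager} expert always predicts $b_t$. Each slot has an expert that predicts $b_t$ when the slot holds the current key, and $q_t$ otherwise. The lane predicts with the Bayesian mixture of all sequences of experts, under the prior that starts idle and, before each of the lane's positions, jumps to a uniformly random expert with probability $1/n$. This is Herbster and Warmuth's fixed-share method~\cite{HW98} and needs one weight per expert. The weights are updated by adding and multiplying non-negative numbers, so $O(\log n)$-bit floating-point arithmetic changes the total cost by $O(1)$, which we henceforth ignore. The stated resource bounds follow.

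Fix the hash function and a lane with $n'$ positions, and let $u=2\log(n(d+3))$. Consider a sequence that is idle except on $j$ disjoint intervals, on each of which it follows a single expert. Its prior probability is at least $2^{-ju-2n'/n}$. Let $z$ be $2n'/n$ plus the expected number of bits the lane saves over $q$; taking $j=0$ shows that $z\ge0$. Write $x^+=\max(x,0)$ and $z_J=\E(X_J-u)^+$. Then
\begin{equation}\label{eq:profit}
\sum_{\text{runs }r}(\text{gain of }r-u)^+\le z\qquad\text{and}\qquad\sum_{\text{internal }J}z_J\le dz.
\end{equation}
For the first inequality, follow the eager expert on the runs whose gain exceeds $u$. For the second, take each of the $d$ heights separately and, for every $J$ of that height with $X_J>u$, follow the slot of $J$'s winner from its creation to the end of $J$.

\emph{One key.} Suppose the lane has at most $B^2$ runs and contains the key $w$. We claim that
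\begin{equation}\label{eq:lane}
G_w\le6Bu+(2d^2+1)z.
\end{equation}
Let $Y_r$ be $w$'s total gain in the first $r$ runs. For each integer $y$ with $0\le y<G_w/u$, let $r(y)$ be the least index such that $Y_r>yu$ for all $r\ge r(y)$. Then $r(y)$ is non-decreasing in $y$, and $Y_{r(y)-1}\le yu<Y_{r(y)}$, so run $r(y)$ has key $w$. For an internal node $J$ let $\tau_J=u+2dz_J$. Call $y$ \emph{late} if, for some $J$ above run $r(y)$, fewer than $\tau_J/u$ values $y'>y$ have $r(y')$ below $J$. Each $J$ makes at most $\tau_J/u+1$ values late, so by~\eqref{eq:profit} at most $2B+2d^2z/u$ values are late.

Suppose $y$ is not late and run $r(y)$ is picked, which happens with probability $1/B$. At the end of each internal node $J$ above it, its counter exceeds $\tau_J$, provided it has survived that far. Let $X'$ be the counter, at that moment, of the winner of $J$'s other child. Since $X'\le X_J$ for every outcome of the picks, Markov's inequality gives $\Pr[X'>\tau_J]\le1/(2d)$. Since $X'$ depends only on the picks below that other child, the same bound holds given that $r(y)$ is picked. By a union bound over the $d$ nodes, run $r(y)$ wins the whole tournament with probability at least $1/(2B)$. Only one run wins, so the values of $y$ that are not late account for at most $2B$ distinct runs.

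A run that equals $r(y)$ for $j$ values of $y$ has gain more than $(j-1)u$, so $j\le2+(\text{its gain}-u)^+/u$. By~\eqref{eq:profit}, at most $4B+z/u$ values of $y$ are therefore not late. There are at least $G_w/u$ values altogether, which proves~\eqref{eq:lane}.

\emph{All the keys.} With probability at least $1/2$ over the hash function, the lane of a given $w\in W$ contains no other key of $W$ and at most $4n/M$ positions with keys other than $w$. It then has at most $8n/M+1\le B^2$ runs. Summing~\eqref{eq:lane} over these lanes, and using $z\ge0$ for the others, gives
\[\frac12\sum_{w\in W}G_w\le6Bu|W|+(2d^2+1)\bigl(\E[\cost_q(s)-\cost_{q'}(s)]+2\bigr).\]
The last factor is non-negative, $2d^2+1\le\log^2n$ and $Bu=O(\sqrt{n/M}\log n)$, so the lemma follows. \qed
\end{proof}

To turn this weak predictor into a strong one we stack copies of it, each correcting the one before, in the manner of online boosting~\cite{BHKL15}. For the converse we adapt Shamir's hide-and-seek argument~\cite{Sha14} to overlapping contexts.

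\begin{proof}[of Theorem~\ref{thm:tree}]
We begin with the encoder. Fix $s$ and a tree $P$ with $\cost_P(s)$ finite, and let $M\ge16S$ be a power of two. Given a predictor $q$ whose probabilities are multiples of $1/n^2$ in $[1/n,1-1/n]$, a \emph{stage} builds another such predictor as follows.

Let $I=\lceil2\log n\rceil$. A \emph{track} is a triple of integers $(j,i,o)$ with $0\le j\le\log n$, $1\le i\le I$ and $-3\le o\le4$; there are $\nu=O(\log^2n)$ tracks. On this track, let $a=\lfloor2^iq_t(1)\rfloor$, and let the key at position $t$ consist of $a$ and the preceding $j$ bits. The bet is given by $b_t(1)=(q_t(1)+p)/2$, where $p$ is $(a+o)2^{-i}$ clipped to $[0,1]$. We apply Lemma~\ref{lem:weak} to every track, using one seed for the whole stage. We take the uniform Bayesian mixture of the resulting predictors, and round it to the nearest multiple of $1/n^2$ in $[1/n,1-1/n]$. Mixing and rounding cost $\log\nu+O(1)$ bits over the best track.

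Let $\Delta=\cost_q(s)-\cost_P(s)$. We claim that some track has a set of at most $4S$ keys whose total gain is at least $(\Delta-3)/(2\nu)$. Consider a leaf $w$ of $P$ that gives probability $\theta$ to 1. Call a half-open dyadic subinterval of $[0,1)$, of length at least $2^{-I}$, \emph{far} if its distance from $\theta$ is at least its length. The maximal far intervals are disjoint. The parent of such an interval is not far, so if the interval has length $2^{-i}$ then its distance from $\theta$ is less than $3\cdot2^{-i}$. Hence there are at most four of each length. If $P$ uses $w$ at position $t$ and $q_t(1)$ lies in no far interval, then $|q_t(1)-\theta|\le2/n^2$. Over all the leaves, such positions contribute at most $n\log(1+2/n)\le3$ to $\Delta$.

Now take a maximal far interval $[a2^{-i},(a+1)2^{-i})$. The positions at which $P$ uses $w$ and $q_t(1)$ lies in this interval are exactly the positions of one key on the tracks $(|w|,i,o)$. Round $\theta$ randomly, without bias, to an adjacent multiple $p$ of $2^{-i}$. Then $p=(a+o)2^{-i}$ with $-3\le o\le4$. At each of these positions $|p-\theta|\le2^{-i}\le|\theta-q_t(1)|$, so
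\[b_t=(1-\mu_t)q_t+\mu_tP_t,\qquad\text{where}\quad\mu_t=\frac{p-q_t(1)}{2(\theta-q_t(1))}\in[0,1]\quad\text{and}\quad\E\mu_t=\frac12.\]
By concavity the gain at $t$ is at least $\mu_t\log(P_t(s_t)/q_t(s_t))$. For some $o$, therefore, the key's total gain is at least half of what its positions contribute to $\Delta$. We select that key on that track. Doing this for every leaf and every maximal far interval selects at most $4S$ keys per track, with total gain at least $(\Delta-3)/2$. This proves the claim.

Let $\Delta'$ be the new predictor's cost minus $\cost_P(s)$. By the claim and Lemma~\ref{lem:weak},
\[\E\Delta'\le(1-\alpha)\Delta+\beta,\qquad\alpha=\frac1{4\nu\log^2n},\qquad\beta=O\left(\frac{S\sqrt{n/M}}{\log n}+\log\log n\right).\]
We start from the uniform predictor, for which $\Delta\le n$, and chain $\lceil(\ln n)/\alpha\rceil=O(\log^5n)$ stages with independent seeds. All the stages run during the same pass. Each one's input is independent of its own seed, so the inequality applies to it, and the last predictor's expected cost exceeds $\cost_P(s)$ by at most
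\[1+\beta/\alpha=O\bigl(S\sqrt{n/M}\log^3n+\log^5n\bigr).\]
We output the seeds, which take $O(\log^7n)$ bits, and then encode $s$ with the last predictor and an $O(\log n)$-bit arithmetic coder, which adds $O(1)$ bits. The decoder can compute the same predictions. The memory used is $O(M\log^9n)$ bits, so we can take $M=\Theta(m/\log^9n)$, which is at least $16S$ when $C$ is large. This gives the upper bound.

We turn to the converse. We will choose $P$ from a distribution that does not depend on the encoder, so we may fix the encoder's coins. For a configuration $u$ after $t$ bits, let $Z_t(u)$ be the sum of $2^{-\ell}$ over all continuations of the input, where $\ell$ is the number of bits the encoder goes on to output. Let $q_{t+1}(a)$ be the fraction of this sum that comes from continuations starting with $a$. These probabilities telescope, and $Z_0\le1$ by Kraft's inequality, so $\cost_q(s)$ is at most the length of the encoding. The expected redundancy for a source $P$ is thus at least
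\begin{equation}\label{eq:kl}
\sum_t\E\,D(P_t\,\|\,q_t),
\end{equation}
where $D$ is relative entropy and $q_t$ depends only on $t$ and the configuration.

Let $c$ be a large constant, let $N=2^k$ be the least power of two that is at least $c\sqrt{nm}$, and let $K=\lceil\log n\rceil$. For $C$ large we have $k\le\log n$. The \emph{context} of a position is the preceding $k$ bits. For $\theta\in\{-1,0,1\}^N$, indexed by contexts, let $P^\theta$ emit a 1 in context $w$ with probability $(1+\theta_w/K)/2$. If $\theta$ has at most $S'=\lfloor(S-1)/k\rfloor$ non-zero entries, then $P^\theta$ is a context tree of depth at most $k$ with at most $S$ leaves. Note that $1\le S'\le N/2$.

Cut the input into $b=\lfloor64n/N\rfloor=\Theta(\sqrt{n/m})$ batches of length $N/64$, ignoring any remainder. Let $V_j$ consist of the encoder's configuration and the context after $j$ batches. Then $V_0,\ldots,V_b$ is a Markov chain, and each $V_j$ has at most $2^{2m}$ values.

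Under any $P^\theta$ and after any history, each string of length $i\le K$ comes next with probability between $2^{-i}/4$ and $3\cdot2^{-i}$. All but at most 128 contexts have no period less than 7. Once such a context $w$ occurs, the expected number of its later occurrences in the same batch is at most $\sum_{i\ge7}3\cdot2^{-i}+3/64<1/8$. Its expected number of occurrences in a batch is at least $(N/64-k)/(4N)\ge1/300$. Whatever happened before the batch, therefore,
\begin{equation}\label{eq:occ}
\Pr[w\text{ occurs in it}]\ge1/400,\qquad\Pr[w\text{ occurs in it more than $K$ times}]\le n^{-3}.
\end{equation}

Fix $\theta$. When $\theta_w=0$, let $\theta^{w+}$ and $\theta^{w-}$ be $\theta$ with that entry changed to $1$ and $-1$. We can generate a batch by giving every context its own list of independent bits, with the appropriate bias, and always emitting the next unused bit of the current context's list. Given $V_{j-1}$, the value $V_j$ is a function of these lists. Let $Y_w$ be the first $K$ bits of $w$'s list. The $Y_w$ are independent, so under $P^\theta$, given any value of $V_{j-1}$,
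\begin{equation}\label{eq:info}
\sum_wI(V_j;Y_w)\le H(V_j)\le2m.
\end{equation}
Let $Q^{w\pm}$ be the process obtained from $P^\theta$ by biasing only $Y_w$, in every batch, as in $\theta^{w\pm}$. The likelihood ratio $L(Y_w)$ lies in $[1/4,3]$. Given $V_{j-1}$, the likelihood ratio for $V_j$ is $\rho=\E[L\mid V_j]$, which lies in the same interval and has mean 1. Moreover, $|\rho-1|$ is at most three times the total variation distance between the distribution of $Y_w$ given $V_j$ and the uniform distribution. By Pinsker's inequality, the relative entropy in nats of $V_j$ under $P^\theta$ with respect to $V_j$ under $Q^{w\pm}$ is
\[\E[-\ln\rho]\le\E[(\rho-1)^2/\rho]\le4\,\E(\rho-1)^2\le18\,I(V_j;Y_w).\]
By~\eqref{eq:info} and the chain rule, the relative entropies for the whole sequence $V_1,\ldots,V_b$, summed over both signs and all $w$ with $\theta_w=0$, total at most $72mb\le4608N/c^2$. For $c$ large, at most $N/8$ of these contexts have a relative entropy greater than $1/50$ for either sign. Call each of the others \emph{hidden} if it has no period less than 7.

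Let $w$ be hidden. By Pinsker's inequality, the distribution of each $V_j$ under $Q^{w\pm}$ is within total variation distance $1/10$ of that under $P^\theta$. By~\eqref{eq:occ} it is within $n^{-2}$ of that under $P^{\theta^{w\pm}}$. So the distributions of $V_j$ under $\theta^{w+}$ and $\theta^{w-}$ are within distance $1/2$ of each other. Started from the same value of $V_j$, these two sources and the encoder behave identically until the context $w$ first occurs. The same prediction $q_t$ must then serve for two distributions whose probabilities differ by $1/K$, and the two relative entropies sum to at least $1/K^2$. Write $\ell_w(\theta')$ for the part of~\eqref{eq:kl} incurred in context $w$ when $P=P^{\theta'}$. Using~\eqref{eq:occ} in every batch, we obtain
\[\ell_w(\theta^{w+})+\ell_w(\theta^{w-})\ge\frac{b}{800K^2}.\]

Finally, choose $\theta'$ uniformly among the vectors with exactly $S'$ non-zero entries, and choose $w$ uniformly in its support. Equivalently, choose $\theta$ uniformly with $S'-1$ non-zero entries, then a zero entry $w$, then a sign. Of the at least $N/2$ zero entries, at most $N/8+128\le N/4$ are not hidden. The average of~\eqref{eq:kl} is therefore at least
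\[S'\,\E\,\ell_w(\theta')\ge\frac{S'b}{3200K^2}=\Omega\bigl(S\sqrt{n/m}\,/\log^3n\bigr),\]
as claimed. \qed
\end{proof}

The leaves of a context tree can be found one at a time, and this is what our encoder exploits. An automaton can combine many observations so that no few of them are of any use. To show that this defeats every encoder we need two facts. The first is a form of Garg, Raz and Tal's extractor-based lower bound~\cite{GRT18}, stated for distinguishing rather than learning (cf.~\cite{GKR20}). Our samples will not be identically distributed, so we include a short proof, based on Raz's potential function~\cite{Raz17}. Inner products and norms are taken with respect to the uniform distribution on a finite set $X$ of secrets.

\begin{lemma}\label{lem:stream}
Let $a_1,\ldots,a_n$ be independent random variables with finite ranges, and let $F_t(x,a_t)\in\{-1,1\}$ for $x\in X$. Suppose that $K\ge2$, $\eta\ge0$, $0<\lambda<1$ and, for every $t$ and every $h:X\to[0,\infty)$,
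\begin{equation}\label{eq:ext}
\Pr\bigl[\,|\langle h,F_t(\cdot,a_t)\rangle|>\eta\|h\|_1+\lambda\|h\|_2\,\bigr]\le4^{-K}.
\end{equation}
Consider a deterministic machine that reads the pairs $(a_t,b_t)$ in order, keeping at most $(K/8)\log(1/\lambda)$ bits between pairs. If it accepts with probability $p$ when the labels $b_t$ are independent uniform signs, then it accepts with probability at least $p-7n\epsilon$ when $b_t=F_t(x,a_t)$ for one uniformly chosen $x$, where $\epsilon=\max(\eta,2^{-K},\lambda^{1/4})$.
\end{lemma}

\begin{proof}
We may assume $n\epsilon\le1/7$. Probabilities and expectations refer to uniform labels. Let $U_t$ be the state after $t$ pairs and let $f_t=b_tF_t(\cdot,a_t)$, so the likelihood ratio of the $t$th pair under the secret $x$ is $1+f_t(x)$. Define non-negative functions $L_t$ on $X$, with $L_t$ determined by $U_t$, by
\[L_0=1,\qquad\tilde L_t=\min(L_t,\lambda^{-1/2}),\qquad L_t=\E\bigl[\tilde L_{t-1}(1+f_t)\mid U_t\bigr].\]
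By induction, $L_t(x)$ is at most the likelihood ratio of the state $U_t$ under the secret $x$. In particular $\E\|L_t\|_1\le1$, and it suffices to show that $\E|\langle L_n,1\rangle-1|\le7n\epsilon$.

Fix $g\ge0$ with $\|g\|_2=1$, and let $\Phi_t=(\E\langle L_t,g\rangle^K)^{1/K}$. Given $U_{t-1}$, let $z=\langle L_{t-1},g\rangle$ and $h=\tilde L_{t-1}g$, so $\|h\|_1\le z$ and $\|h\|_2\le\lambda^{-1/2}$. Then $\langle h,1+f_t\rangle$ always lies in $[0,2z]$, and by~\eqref{eq:ext} it is at most $(1+\epsilon)z+\epsilon$ except with probability $4^{-K}$. Its $K$th moment is thus at most $(1+\epsilon)((1+\epsilon)z+\epsilon)^K$. Jensen's and Minkowski's inequalities give
\[\Phi_t\le(1+\epsilon)\bigl((1+\epsilon)\Phi_{t-1}+\epsilon\bigr).\]
Since $\Phi_0\le1$, we have $\Phi_t\le(1+\epsilon)^{2t}(1+t\epsilon)\le2$.

This holds for every $g$. Taking $g$ proportional to the value of $L_t$ at a state $u$ shows that this value has $\|L_t\|_2\le2\Pr[U_t=u]^{-1/K}$. There are at most $\lambda^{-K/8}$ states, so by concavity
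\[\E\|L_t\|_2^2\le4\sum_u\Pr[U_t=u]^{1-2/K}\le4\lambda^{-1/4}.\]
Since $L_t-\tilde L_t\le\lambda^{1/2}L_t^2$, it follows that $\E\|L_t-\tilde L_t\|_1\le4\epsilon$. Also, by~\eqref{eq:ext}, $\E|\langle\tilde L_t,f_{t+1}\rangle|\le\eta+\lambda^{1/2}+4^{-K}\le3\epsilon$. Hence, by Jensen's inequality, each step increases $\E|\langle L_t,1\rangle-1|$ by at most $7\epsilon$. \qed
\end{proof}

The second fact concerns a function long used in cryptography against bounded storage~\cite{Mau92,AR99}. For an $R\times N$ matrix $v$ of signs and $y\in\{1,\ldots,N\}^R$, let $F(v,y)=\prod_iv_{i,y_i}$. Call a random matrix \emph{rich} if its entries are independent, each is either uniform or always 1, and at least $R/2$ rows have at least $3N/4$ uniform entries.

\begin{lemma}\label{lem:xor}
Let $R$ be a positive multiple of 32 and let $N\ge256$. Suppose there are $n$ independent samples and either
\begin{enumerate}
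\item[(i)] the secret is a uniform $v$ and each sample is a uniform $y$, or
\item[(ii)] the secret is a uniform $y$ and each sample determines a rich matrix $v$.
\end{enumerate}
For a machine with at most $R^2N/2^{18}$ bits of memory, replacing uniform labels by the labels $F(v,y)$ lowers the acceptance probability by at most $7n2^{-R/64}$.
\end{lemma}

\begin{proof}
Let $v$ and $v'$ be independent copies of a rich matrix. Then $\E_y[F(v,y)F(v',y)]=\prod_ic_i$, where $c_i=\frac1N\sum_jv_{i,j}v'_{i,j}$. For a row with at least $3N/4$ uniform entries, Hoeffding's inequality gives $\Pr[|c_i|>1/2]\le2e^{-N/32}$. Considering $R/2$ such rows, we find that
\begin{equation}\label{eq:corr}
\Pr\Bigl[\,\bigl|\E_y[F(v,y)F(v',y)]\bigr|>2^{-R/4}\Bigr]\le2^{R/2}(2e^{-N/32})^{R/4}\le\pi,
\end{equation}
where $\pi=2^{-RN/128}$.

In case (i), by symmetry,~\eqref{eq:corr} also holds with either matrix fixed. Using $h(v)h(v')\le(h(v)^2+h(v')^2)/2$ on the exceptional pairs, we get
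\[\E_y\langle h,F(\cdot,y)\rangle^2\le2^{-R/4}\|h\|_1^2+\pi\|h\|_2^2.\]
By Markov's inequality,~\eqref{eq:ext} holds with $K=R/16$, $\eta=2^{-R/16}$ and $\lambda=2^{-RN/512}$.

In case (ii), let $\lambda=2^{-R/16}$. For any event $A$ about $v$ with probability at least $\pi^{1/4}$, inequality~\eqref{eq:corr} gives
\[\bigl\|\E[F(v,\cdot)\mid A]\bigr\|_2^2\le2^{-R/4}+\pi^{1/2}\le\lambda^2.\]
By the Cauchy--Schwarz inequality, each of the events $\pm\langle h,F(v,\cdot)\rangle>\lambda\|h\|_2$ must then have probability less than $\pi^{1/4}$. So~\eqref{eq:ext} holds with $\eta=0$ and $K=RN/2048$. In both cases Lemma~\ref{lem:stream} gives the result. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fs}]
The upper bound is Gagie's block algorithm with a standard two-part code. We read $s$ in blocks of length $L=\Theta(m)$. For each block we try all the automata with at most $L/\log L$ states. For each automaton we consider writing its description, its starting state, the numbers of 0s and 1s read in each state, and an arithmetic code for the block using those frequencies. We output the shortest of these encodings, or the block itself if that is shorter. This takes $O(L+\log n)$ bits of memory. Whatever the model with $S$ states, we spend at most $O(S\log m)$ bits more on each block than the model does, and there are $O(n/m)$ blocks.

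For the converse we build sources $P^x$, one for each secret $x$, that repeatedly emit a sample followed by a bit representing its label $F(v,y)$. They will have at most $S$ states, and parameters satisfying
\begin{equation}\label{eq:par}
R^2N\ge2^{19}m,\qquad R\ge200\log n,\qquad\ell=O\bigl((m/S)\log m\bigr),
\end{equation}
where $\ell$ is the expected length of a labelled sample. Let $c$ be a large constant.

Suppose first that $m\le S^2/c$. We use case (i) of Lemma~\ref{lem:xor}. Let $R$ be the least multiple of 32 that is at least $2^{21}m/S$, and let $N$ be the greatest power of two that is at most $S/(2R)$; then $N\ge256$. A sample is $y$ itself, written as $R\log N$ uniform bits. The automaton remembers the row $i$, the part of $y_i$ emitted so far, and the product of the entries selected in the earlier rows, so it needs at most $2RN\le S$ states. Since $m\ge S\log n$, the conditions~\eqref{eq:par} hold.

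Suppose instead that $m>S^2/c$. We use case (ii). Let $R$ be the greatest multiple of 32 that is at most $S/(13\log m)$; then $R\ge200\log n$ when $C$ is large. Let $d\ge8$ be least such that $N=d2^d$ satisfies $R^2N\ge2^{19}m$. Then $d\le\log m$ and $R^2N=O(m)$. A sample has $R$ rows, each a sequence of \emph{records}. A record consists of $d$ uniform address bits, $d$ uniform data bits and a flag. The flag is 1 with probability $2^{-d}/100$, in which case the row ends. We index the columns of $v$ by pairs $(a,j)$, where $a$ is an address and $1\le j\le d$. The entry $v_{i,(a,j)}$ is $-1$ raised to the sum of the $j$th data bits of the records with address $a$ in row $i$.

The automaton has $y$ built in. It remembers the row $i$, its place in the record, whether the address so far matches the one in $y_i$, and a running sign. It needs at most $4R(2d+1)+2\le S$ states. We have $\ell=O(RN)=O(m/R)$, so~\eqref{eq:par} holds again.

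Generate $n$ samples, which certainly cover the $n$ bits of input. In the second construction, call their addresses and flags the \emph{layout}; in the first, let the layout be empty. A row has at least $8\cdot2^d$ records with probability at least $0.92$, and then it misses more than a quarter of the addresses with probability at most $4e^{-8}$. So each row independently contains three quarters of the addresses with probability at least $0.9$. Except with probability $n2^R(0.1)^{R/2}=o(1)$, half the rows of every sample do so. Given such a layout, the samples are independent and their matrices are rich.

Let $Q$ be the source that emits the same samples with uniform labels, and fix the encoder's coins. Given the layout, all the remaining bits are uniform under $Q$, so $\cost_Q(s)$ is a constant $\kappa=O(n\log n)$. The number $J$ of labels in $s$ is also a constant, and a string emitted by $P^x$ has $\cost_{P^x}(s)=\kappa-J$. Consider the machine that has the layout built in, runs the encoder on the first $n$ bits, and accepts if the output has at least $\kappa-7$ bits. It needs $m+O(\log n)\le2m$ bits of memory, so Lemma~\ref{lem:xor} applies to it.

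By Kraft's inequality, for any source and any $z\ge0$, the redundancy with respect to that source on a string drawn from it is less than $-z$ with probability at most $2^{-z}$. Averaged over the layout, the machine therefore accepts with probability at least $1-2^{-7}$ under $Q$. By Lemma~\ref{lem:xor} and~\eqref{eq:par}, it accepts with probability at least $1-2^{-7}-o(1)$ under $P^x$ for a uniform $x$. When it accepts, the redundancy with respect to $P^x$ is at least $J-7$. By Markov's inequality, $J\ge\lfloor n/(100\ell)\rfloor$ with probability at least $0.99$, and by the same consequence of Kraft's inequality, the negative part of the redundancy has expectation less than 2. Since $n/\ell=\Omega(\log n)$, the expected redundancy, averaged over $x$ and the coins, is
\[\Omega(n/\ell)=\Omega\left(\frac{Sn}{m\log m}\right),\]
and some $P^x$ attains the average. \qed
\end{proof}

\end{document}
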